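\documentclass[11pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\loo}{\mathrm{loo\text{-}CMI}}
\newcommand{\floo}{\mathrm{floo\text{-}CMI}}
\newcommand{\kl}[2]{\mathrm{kl}\left(#1\,\middle\|\,#2\right)}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ber}{\mathrm{Ber}}

\title{Optimal Generalization Bounds From\\ Leave-One-Out Conditional Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

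\begin{document}
\maketitle

\begin{abstract}
Rammal et al.\ bounded the mean generalization gap of an algorithm trained on $n-1$ samples by $\frac{n}{n-1}\sqrt{\cI/2}$, where $\cI$ is its leave-one-out conditional mutual information (loo-CMI). We show that loo-CMI controls the distribution of the gap as well as its mean. A strictly smaller expression bounds the bias of every symmetric statistic with bounded differences. The original expression, plus ordinary sampling error, bounds the root mean square of the gap, and there is a matching tail bound. For the mean, the optimal constant is $\sqrt{n/(n-1)}$ in place of $n/(n-1)$ whenever $n\ge100$. As $n\to\infty$, the least loo-CMI compatible with a given joint law of the true and empirical risks is exactly their expected binary relative entropy. For the version of loo-CMI based on predictions, we find the exact optimal bound on the mean for every $n$.
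\end{abstract}

\section{Introduction}

A model that reveals little about its training set cannot overfit it by much. Information theoretic generalization bounds make this principle quantitative \cite{russo,xu,steinke}. Rammal, Achille, Golatkar, Diggavi and Soatto \cite{rammal}, and concurrently Haghifam et al.\ \cite{haghifam}, proposed a particularly economical version. One of $n$ samples is withheld from training, and loo-CMI measures how much the trained model says about which one it was. The main theorem of \cite{rammal} bounds the mean generalization gap by a constant times the square root of this quantity.

That theorem leaves three questions open. (a) It concerns the mean of a signed quantity. Does small loo-CMI imply that the model we actually obtain has a small gap? For several other information measures that control the mean, the answer is no \cite{limits}. (b) The bound is vacuous once loo-CMI reaches $2$, although loo-CMI ranges up to $\ln n$. What is the correct dependence on the information and on the training error? (c) Is the constant optimal?

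\paragraph{Contributions.} We strengthen both sides of the main theorem of \cite{rammal}: the right-hand side becomes strictly smaller and never exceeds $1$, and the left-hand side may be the bias of any symmetric statistic with bounded differences, including the absolute gap (Theorem~\ref{thm:main}). We find the optimal constant for the mean gap (Theorem~\ref{thm:constant}). We then bound the expected relative entropy between the true and empirical risks (Theorem~\ref{thm:laplace}), and the second moment and tails of the gap (Theorem~\ref{thm:moments}). To our knowledge these are the first loo-CMI bounds for general algorithms that go beyond the mean risks.

Matching constructions show that the results are sharp. For weights, they identify the least loo-CMI compatible with any limiting law of the two risks (Corollary~\ref{cor:exact}). For predictions, they give the optimal bound on the mean at every sample size (Theorem~\ref{thm:ftight}).

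\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $\|X\|_2=(\E X^2)^{1/2}$. Information is measured in nats, all spaces are standard Borel, and all functions are measurable. The binary relative entropy is
\[
\kl{q}{p}=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p},
\]
with the usual conventions at $0$ and $1$. Throughout, $n\ge2$, $m=n-1$ and $c_n=n/m$.

\subsection{Problem Formulation}

Draw $Z^n=(Z_1,\dots,Z_n)\sim\cP^n$ and, independently, $U$ uniformly from $[n]$. The training set $S$ is $Z^n$ with $Z_U$ deleted. A possibly randomized algorithm $\A:\mathcal Z^m\to\mathcal W$ returns weights $W=\A(S)$. Thus $(W,S)$, $Z_U$ and $U$ are independent, and $Z_U\sim\cP$. For a loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$, put $\ell_i=\ell(W,Z_i)$ and define the random variables
\[
\cL=\int\ell(W,z)\,\cP(dz),\qquad \hL=\frac1m\sum_{i\ne U}\ell_i,\qquad \Delta=\cL-\hL .
\]
These are the true risk, the empirical risk and the gap. We set $\gen(\A)=|\E\Delta|$.

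\subsection{Leave-One-Out Conditional Mutual Information Bounds}

The pointwise loo-CMI and its average are
\[
\loo(\A,z^n)=I(W;U\mid Z^n=z^n),\qquad \cI=\E\,\loo(\A,Z^n)=I(W,Z^n;U).
\]
Both lie in $[0,\ln n]$. We recall the two basic results about them.

\begin{theorem}[Theorem 3.1, \cite{rammal}]\label{thm:old}
For every algorithm,
\begin{equation}\label{eq:old}
\gen(\A)\le c_n\,\E\sqrt{\loo(\A,Z^n)/2}\le c_n\sqrt{\cI/2}.
\end{equation}
\end{theorem}

\begin{theorem}[Theorem 2.1, \cite{haghifam}]\label{thm:interp}
If $\hL=0$ almost surely, then $\E\cL\le I(\ell_1,\dots,\ell_n;U\mid Z^n)/\ln n\le\cI/\ln n$.
\end{theorem}

The recent leave-$m$-out framework of Lu et al.\ again gives the constant in \eqref{eq:old} for bounded losses when one sample is left out \cite[Theorems 5 and 7]{lu}.

\section{Sharp Bounds From Leave-One-Out Conditional Mutual Information}

\subsection{Generalization Bounds In Expectation}

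Call a bounded function $F:\mathcal W\times\mathcal Z^m\to\mathbb R$ an \emph{admissible statistic} if $F(w,s)$ is invariant under permutations of $s$ and changes by at most $1/m$ when one entry of $s$ is replaced. The empirical risk is one example. For $\lambda\in\mathbb R$ and $x\ge0$, define
\begin{equation}\label{eq:omega}
\Lambda_n(\lambda)=\max_{1\le k\le m}\left\{\ln\Big(1+(e^\lambda-1)\frac kn\Big)-\frac{\lambda k}{n}\right\},
\qquad
\omega_n(x)=c_n\inf_{\lambda>0}\frac{x+\Lambda_n(\lambda)}{\lambda}.
\end{equation}

\begin{lemma}\label{lem:omega}
The function $\omega_n$ is concave and nondecreasing, $\omega_n(0)=0$, and $\omega_n\le1$. For every $x>0$ we have $\omega_n(x)<c_n\sqrt{x/2}$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $S'\sim\cP^m$ be independent of $W$. For every algorithm and every admissible statistic $F$,
\begin{equation}\label{eq:main}
\big|\E F(W,S)-\E F(W,S')\big|\le\E\,\omega_n\big(\loo(\A,Z^n)\big).
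\end{equation}
In particular,
\begin{equation}\label{eq:abs}
\gen(\A)\le\E\,\omega_n\big(\loo(\A,Z^n)\big),
\qquad
\E|\Delta|\le\E\,\omega_n\big(\loo(\A,Z^n)\big)+\frac1{2\sqrt m}.
\end{equation}
\end{theorem}

The right-hand side of \eqref{eq:main} is strictly smaller than both bounds in \eqref{eq:old} whenever $\cI>0$. The larger change is on the left. When loo-CMI is small, the training set can stand in for a fresh sample in the expectation of any admissible statistic, linear or not. The term $1/(2\sqrt m)$ in \eqref{eq:abs} is sampling error, and a term of this order is needed even for an algorithm that ignores its data.

The proof of \eqref{eq:old} treats each value of $Z^n$ separately. Using also the independence of the withheld sample from the weights gives the best possible constant in terms of $\cI$.

\begin{theorem}\label{thm:constant}
If $n\ge100$, then every algorithm satisfies
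\begin{equation}\label{eq:constant}
\gen(\A)\le\sqrt{c_n\,\cI/2}.
\end{equation}
For no $n\ge2$ does \eqref{eq:constant} hold for all learning problems with a smaller constant.
\end{theorem}

Some restriction on $n$ is necessary. If $\cP$ has no atoms, $W=S$ and $\ell(w,z)=\mathbf 1\{z\notin w\}$, then $\gen(\A)=1$ and $\cI=\ln n$, which violates \eqref{eq:constant} for $n\le4$. We do not settle the range $5\le n\le99$.

\subsection{Bounds On The Distribution Of The Gap}

The next bound adapts to the training error of each realized model. It compares the true risk with the add-one estimate computed from the training losses.

\begin{theorem}\label{thm:laplace}
For every algorithm,
\begin{equation}\label{eq:laplace}
\E\,\kl{\cL}{\frac{m\hL+1}{m+2}}\le\cI+\ln\Big(1+\frac1n\Big).
\end{equation}
\end{theorem}

The expectation is outside the divergence, so gaps of opposite signs cannot cancel. Corollary~\ref{cor:exact} will show that, as $n\to\infty$, this is the only constraint that an upper bound on loo-CMI places on the law of $(\cL,\hL)$. At finite $n$, the effect of information can also be separated from sampling error.

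\begin{theorem}\label{thm:moments}
Let $V=\E(\ell_U-\cL)^2\le1/4$. For every algorithm and every $0<s\le1$,
\begin{align}
\|\Delta\|_2&\le c_n\sqrt{\cI/2}+\sqrt{V/m},\label{eq:second}\\
\Prob\Big(|\Delta|\ge c_ns+\frac1m\Big)&\le\frac{\cI}{2s^2}+\frac{3}{ns^2}\,e^{-ns^2/6}.\label{eq:tail}
\end{align}
Consequently, for $\delta,\delta'\in(0,1/2]$, with probability at least $1-\delta-\delta'$,
\begin{equation}\label{eq:whp}
|\Delta|\le c_n\max\left\{\sqrt{\frac{\cI}{2\delta}},\ \sqrt{\frac{6\ln(1/\delta')}{n}}\right\}+\frac1m .
\end{equation}
\end{theorem}

Equality holds in \eqref{eq:second} whenever $W$ is independent of $S$.

\subsection{Extension To The Function Space}\label{sec:func}

Let $Z_i=(X_i,Y_i)$, and let a learner $h$ map $S$ to a possibly random predictor $f$. The losses are now $\ell_i=\ell(f(X_i),Y_i)\in[0,1]$. We define $\cL$, $\hL$, $\Delta$ and $\gen(h)$ as before, for the realized predictor $f$. The functional loo-CMI of \cite{rammal} and its average are
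\[
\floo(h,z^n)=I\big(f(X_1),\dots,f(X_n);U\mid Z^n=z^n\big),\qquad \cI_f=\E\,\floo(h,Z^n).
\]
For $p,q\in[0,1]$, let $K^*$ be the random integer with mean $mp+q$ that takes only the values $\lfloor mp+q\rfloor$ and $\lceil mp+q\rceil$. Put
\begin{equation}\label{eq:psi}
\Psi_n(p,q)=\sup_{\lambda\in\mathbb R}\left\{\lambda q-\E\ln\Big(1+(e^\lambda-1)\frac{K^*}n\Big)\right\}.
\end{equation}

\begin{theorem}\label{thm:func}
For every learner $h$,
\[
\gen(h)\le\E\,\omega_n\big(\floo(h,Z^n)\big)
\qquad\text{and}\qquad
\Psi_n(\E\hL,\E\cL)\le\cI_f .
\]
\end{theorem}

The first inequality sharpens \cite[Theorem 3.2]{rammal}. Since $\Psi_n(0,q)=q\ln n$, the second extends the bound of Theorem~\ref{thm:interp} to nonzero training error. By Jensen's inequality, $\Psi_n(p,q)\ge\kl{q}{(mp+q)/n}$.

Predictions on $Z^n$ alone do not control $|\Delta|$, as Theorem~\ref{thm:ftight} shows. Revealing one more number, the true risk, is enough. We prove Theorems~\ref{thm:constant}--\ref{thm:moments} with $\cI$ replaced by
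\begin{equation}\label{eq:I0}
\cI_0=I(\ell_1,\dots,\ell_n,\cL;U),
\end{equation}
which is at most $\cI$ by data processing and is defined for non-parametric learners too.

\section{Tightness Of The Bounds}

\subsection{Tightness In The Weight Space}

Let $\mu$ be a probability law on $[0,1]\times\{0,\dots,m\}$. Draw $(\rho,T)\sim\mu$, then $B\sim\Ber(\rho)$ given $(\rho,T)$, and put $K=T+B$. Define
\begin{equation}\label{eq:J}
J_n(\mu)=\E\,\kl{\E[B\mid\rho,K]}{K/n}.
\end{equation}
This is the amount of loo-CMI required to produce true risk $\rho$ with $T$ training errors.

\begin{theorem}\label{thm:wtight}
Fix $n$ and $\mu$. If the loss is $\{0,1\}$-valued and $(\cL,m\hL)\sim\mu$, then $\cI\ge J_n(\mu)$. Conversely, there is a sequence of learning problems with $\{0,1\}$-valued loss along which $(\cL,m\hL)\to\mu$ in distribution and $\cI\to J_n(\mu)$.
\end{theorem}

\begin{corollary}\label{cor:exact}
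Let $\nu$ be a probability law on $[0,1]^2$. Every sequence of learning problems with $n\to\infty$ and $(\cL,\hL)\to\nu$ in distribution satisfies
\[
\liminf_{n\to\infty}\cI\ge\int\kl{q}{p}\,\nu(dq,dp).
\]
There is such a sequence for which $\cI$ converges to the right-hand side.
\end{corollary}

For example, let $\nu$ put mass $\delta$ on $(\frac12+\varepsilon,\frac12)$ and the rest on $(\frac12,\frac12)$. Along the optimal sequence, $\cI\to2\delta\varepsilon^2(1+O(\varepsilon^2))$ and $\E\Delta^2\to\delta\varepsilon^2$. The probability in \eqref{eq:tail} tends to $\delta$ for each $0<s<\varepsilon$. Hence the factor $1/2$ multiplying $\cI$ is optimal in both \eqref{eq:second} and \eqref{eq:tail}, and the polynomial dependence on $1/\delta$ in \eqref{eq:whp} cannot be avoided.

\subsection{Tightness In The Function Space}

\begin{theorem}\label{thm:ftight}
There is a binary classification problem with $0$--$1$ loss on which the following hold for every $n\ge2$.
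\begin{enumerate}
\item[(a)] For every $x\ge0$, some learner has $\floo(h,Z^n)\le x$ almost surely and $\gen(h)=\omega_n(x)$.
\item[(b)] For all $p,q\in[0,1]$, some learner has $\E\hL=p$, $\E\cL=q$ and $\cI_f=\Psi_n(p,q)$.
\item[(c)] If $n$ is even, some learner has $\cI_f=0$ and $|\Delta|=c_n/2$ almost surely.
\end{enumerate}
\end{theorem}

By (a) and (b), no valid inequality involving only $n$, $\E\hL$, $\E\cL$ and an upper bound on $\cI_f$ can improve on Theorem~\ref{thm:func}.

\section{Related Work}

Mutual information bounds originate in \cite{russo,xu}. Steinke and Zakynthinou \cite{steinke} introduced conditioning on a supersample, and Harutyunyan et al.\ \cite{fcmi} developed the version based on predictions. The closest works to this one are \cite{rammal,haghifam,lu}. For the mean gap, the upper bound $\omega_n$ is what the change of measure argument of \cite{rammal,lu} gives when the worst-case moment generating function is kept exact. The new points about $\omega_n$ are that it bounds nonlinear statistics and that a learner attains it.

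Lu et al.\ \cite{lu} also bound the mean gap through other information quantities and other measures of discrepancy. They, and earlier Dong et al.\ \cite{dong}, obtain exactly tight expressions for the mean from loss-based quantities. Such bounds use different inputs and can be smaller than ours for a given algorithm. Our optimality statements concern what can be deduced from loo-CMI. When their Theorem~7 is used with blocks of size $b\ge100$ and one sample withheld per block, Theorem~\ref{thm:constant} improves its factor $c_b$ to $\sqrt{c_b}$ for losses in $[0,1]$. To see this, apply \eqref{eq:constant} to each block and treat the other blocks as internal randomness.

Bounds on the squared gap are known for the standard CMI \cite{steinke,fcmi,hellstrom}. Harutyunyan et al.\ \cite{limits} showed that the quantities $I(W;Z_i)$ admit none, while information about pairs of samples does. Statistics with bounded differences are treated under worst-case stability in \cite{bassily} and under standard CMI in \cite{steinke}. Feldman and Steinke \cite{feldman} study a leave-one-out KL stability that bounds $I(W;S)$. In contrast, loo-CMI is finite even when $I(W;S)$ is not. Binary relative entropy bounds are familiar from PAC-Bayes theory \cite{seeger} and standard CMI \cite{hellstrom}, where the empirical risk is the first argument. The order in \eqref{eq:laplace} is the opposite one. For binary losses and an algorithm that ignores its data, \eqref{eq:laplace} reduces to the classical risk bound for Laplace's estimator (see \cite{mourtada}).

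Several of our tools are borrowed. Solving a Poisson equation for a contracting Markov chain is a standard form of Stein's method \cite{reinert,bresler} and is related to transport--information inequalities \cite{guillin}. The test function argument for Theorem~\ref{thm:moments} is in the spirit of \cite{chatterjee}. Sharp forms of Pinsker's inequality, including the quartic term that we use, are discussed in \cite{fedotov}. The case of a fixed reference measure, which underlies $\omega_n$, is studied in \cite{berend}.

\section{Examples}

\paragraph{Evaluating the bounds.} All our upper bounds are nondecreasing in the information term. Any upper estimate of loo-CMI can therefore be inserted, including the closed form for Gaussian perturbations of the weights in \cite[Corollary 4.1]{rammal}.

\paragraph{Small training error.} Put $\tilde p=(m\E\hL+1)/(m+2)$ and $x=\cI+1/n$. Theorem~\ref{thm:laplace} and joint convexity give $\kl{\E\cL}{\tilde p}\le x$. Since $\kl qp\ge(q-p)^2/(2q)$ for $q>p$, and $\kl qp\ge q\ln(1/p)-\ln2$, we obtain
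\[
\E\cL\le\min\left\{\tilde p+\sqrt{2\tilde px}+2x,\ \frac{x+\ln2}{\ln(1/\tilde p)}\right\}.
\]
For $n=10^4$, $\E\hL=10^{-3}$ and $\cI=2$, this gives $\E\cL<0.4$. Here $c_n\sqrt{\cI/2}>1$, and Theorem~\ref{thm:interp} does not apply.

\paragraph{Ranking losses.} The average of a symmetric $[0,1]$-valued pairwise loss over all pairs of training samples is twice an admissible statistic. By Theorem~\ref{thm:main}, its bias as an estimate of the population pairwise risk is at most $2\omega_n(\cI)$.

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:omega}}

As an infimum of increasing affine functions, $\omega_n$ is concave and nondecreasing. Let $\psi_k(\lambda)$ be the $k$th expression in the maximum in \eqref{eq:omega}. Then $\psi_k(0)=\psi_k'(0)=0$ and $\psi_k''=a_k(1-a_k)$, where
\begin{equation}\label{eq:tilt}
a_k(\lambda)=\frac{ke^\lambda}{n-k+ke^\lambda}.
\end{equation}
For $1\le k\le m$ the function $a_k$ is strictly increasing, so $0\le\psi_k''\le1/4$, with $\psi_k''=1/4$ at no more than one point. Hence $0\le\Lambda_n(\lambda)<\lambda^2/8$ for $\lambda\ne0$. Letting $\lambda\to0$ gives $\omega_n(0)=0$, and taking $\lambda=\sqrt{8x}$ gives $\omega_n(x)<c_n\sqrt{x/2}$. Finally, $\psi_k(\lambda)\le\lambda(1-k/n)\le\lambda/c_n$ for $\lambda>0$. Letting $\lambda\to\infty$ gives $\omega_n\le1$. \qed

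\subsection{Proof of Theorem \ref{thm:main}}

We use the Donsker--Varadhan inequality: for a probability vector $\pi$ on $[n]$ and $t\in\mathbb R^n$,
\begin{equation}\label{eq:dv}
\sum_u\pi_ut_u\le\mathrm{KL}(\pi\,\|\,\mathrm{Unif}[n])+\ln\Big(\frac1n\sum_ue^{t_u}\Big).
\end{equation}

\begin{lemma}\label{lem:dv}
Let $O$ be any random variable. Let $y_1,\dots,y_n$ be functions of $O$ with $\max_uy_u-\min_uy_u\le1$, and let $\bar y$ be their average. Then
\begin{enumerate}
\item[(a)] $c_n|\E[y_U-\bar y]|\le\omega_n(I(O;U))$;
\item[(b)] $\E[\Phi\cdot(y_U-\bar y)]\le I(O;U)+\E\Phi^2/8$ for every bounded function $\Phi$ of $O$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $y\mapsto\ln\big(\frac1n\sum_ue^{\lambda(y_u-\bar y)}\big)$ is convex and is unchanged when a constant is added to all coordinates. Its maximum over $[0,1]^n$ is attained at a vertex and equals $\Lambda_n(\lambda)\le\lambda^2/8$. Apply \eqref{eq:dv} to the law of $U$ given $O$ and take expectations, so that the divergence term becomes $I(O;U)$. The choice $t_u=\pm\lambda(y_u-\bar y)$ gives (a) after optimizing $\lambda$. The choice $t_u=\Phi\cdot(y_u-\bar y)$ gives (b).
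\end{proof}

To prove \eqref{eq:main}, we express the bias of $F$ as a leave-one-out difference of another function. For a bounded symmetric function $\phi$ on $\mathcal Z^m$, define
\[
(Q\phi)(s)=\frac1n\phi(s)+\frac1n\sum_{i=1}^m\int\phi(s_1,\dots,s_{i-1},z,s_{i+1},\dots,s_m)\,\cP(dz).
\]
This operator adds a fresh sample and then deletes one of the $n$ samples at random. It preserves symmetry and the mean under $\cP^m$.

Let $D(\phi)$ be the supremum of $|\phi(s)-\phi(s')|$ over pairs that differ in one entry. If $s$ and $s'$ differ only in entry $j$, the terms with $i=j$ in $Q\phi(s)$ and $Q\phi(s')$ coincide. Each of the other $m$ terms differs by at most $D(\phi)/n$. Therefore $D(Q\phi)\le(m/n)D(\phi)$.

Put $\phi_w(s)=F(w,s)-\E F(w,S')$. Each $Q^t\phi_w$ has mean zero, so $|Q^t\phi_w|\le mD(Q^t\phi_w)\le(m/n)^t$. Thus $g_w=\sum_{t\ge0}Q^t\phi_w$ converges uniformly, is symmetric, and satisfies
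\[
g_w-Qg_w=\phi_w,\qquad D(g_w)\le\frac1m\sum_{t\ge0}\Big(\frac mn\Big)^t=c_n.
\]
Let $y_u=g_W(Z_{-u})/c_n$, where $Z_{-u}$ is $Z^n$ without $Z_u$. Any two of the samples $Z_{-u}$ differ in at most one entry after reordering, so $\max_uy_u-\min_uy_u\le1$. We have $c_ny_U=g_W(S)$. Since $Z_U\sim\cP$ is independent of $(W,S)$, we also have $c_n\E[\bar y\mid W,S]=Qg_W(S)$. Hence
\[
\E F(W,S)-\E F(W,S')=\E\phi_W(S)=c_n\E[y_U-\bar y].
\]
Apply Lemma~\ref{lem:dv}(a) with $O=W$ conditionally on $Z^n=z^n$, and average over $z^n$. This proves \eqref{eq:main}.

For \eqref{eq:abs}, take $F$ to be the gap and the absolute gap, both of which are admissible. On $S'$, the gap has mean zero and second moment at most $1/(4m)$. \qed

\subsection{Proof of Theorem \ref{thm:constant}}\label{sec:pfconst}

We show that $\cI_0\ge2\gen(\A)^2/c_n$ for $n\ge100$. We first reduce to binary losses. Given $(W,Z^n,U)$, draw independent bits $B_i\sim\Ber(\ell_i)$, and set
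\[
B=B_U,\qquad T=\sum_{i\ne U}B_i,\qquad K=T+B,\qquad R=K/n,\qquad a=\E[B\mid\cL,K].
\]

\begin{lemma}\label{lem:reduce}
We have $\E[T\mid W,S]=m\hL$, and $B\sim\Ber(\cL)$ given $(\cL,T)$. Moreover, $\E\,\kl aR\le\cI_0$.
\end{lemma}

\begin{proof}
The first claim is immediate, and the second holds because $Z_U$ is independent of $(W,S,T)$. By data processing, $\cI_0\ge I(\cL,B^n;U)$. The latter is the expected divergence of the law of $U$ given $(\cL,B^n)$ from the uniform law. Pushing both laws through the map $u\mapsto B_u$ bounds it below by $\E\,\kl{\E[B\mid\cL,B^n]}{R}$. Jensen's inequality given $(\cL,K)$ completes the proof.
\end{proof}

Now condition on $\cL=\rho$, so that $B\sim\Ber(\rho)$ is independent of $T$. All expectations in Steps 1--3 are conditional. Put $\delta=\rho-\E T/m$, which is the conditional mean of $\Delta$. It suffices to prove
\begin{equation}\label{eq:goal}
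\E\,\kl aR\ge2\delta^2/c_n,
\end{equation}
since averaging over $\rho$ and using Jensen's inequality then gives \eqref{eq:constant}. The case $\delta=0$ is trivial. Replacing $(B,T)$ by $(1-B,m-T)$ if necessary, we assume $\delta>0$. Define
\[
v=a-R,\quad x=R-\tfrac12,\quad y=x+\tfrac v3,\quad \zeta=v-\delta(1-4y^2),\quad \eta=\rho-\tfrac12,\quad d=\delta/c_n.
\]
Then $|x|,|y|\le\frac12$, $\E v=d$ and $\E y=\eta-2d/3$.

\paragraph{Step 1: a refined Pinsker inequality.} If $0<R<1$, Taylor's formula gives
\[
\kl aR=\frac{v^2}2\int_0^12(1-t)\,\chi(R+tv)\,dt,\qquad \chi(u)=\frac1{u(1-u)}.
\]
The density $2(1-t)$ has mean $1/3$ and variance $1/18$, and $\chi''\ge32$. Therefore
\[
\kl aR\ge\frac{2v^2}{1-4y^2}+\frac49v^4
=4\delta v-2\delta^2(1-4y^2)+\frac{2\zeta^2}{1-4y^2}+\frac49v^4,
\]
and so $\kl aR\ge4\delta v-2\delta^2(1-4y^2)+2\zeta^2+\frac49v^4$. This last inequality also holds when $R\in\{0,1\}$, since then $a=R$ and every term vanishes. Taking expectations and using $1-1/c_n=1/n$, we get
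\begin{equation}\label{eq:excess}
\E\,\kl aR-\frac{2\delta^2}{c_n}\ge8\delta^2\Big(\E y^2-\frac1{4n}\Big)+2\|\zeta\|_2^2+\frac49d^4.
\end{equation}
Suppose that \eqref{eq:goal} fails. Then the right-hand side of \eqref{eq:excess} is negative. Also, Pinsker's inequality gives $\E v^2\le\delta^2/c_n$, so $\Var(v)\le\delta^2(1/c_n-1/c_n^2)$. It follows that
\begin{equation}\label{eq:apriori}
\|y\|_2\le\frac1{2\sqrt n},\qquad \|v\|_2\le\delta,\qquad \Var(v)\le\frac{\delta^2}n.
\end{equation}

\paragraph{Step 2: a lower bound on $\E y^2$.} Since $B$ and $T$ are independent, every function $\phi$ satisfies
\[
\Cov(a,\phi(K))=\Cov(B,\phi(K))=\rho(1-\rho)\,\E[\phi(T+1)-\phi(T)].
\]
Applying this to $x$ and $x^2$ gives
\begin{equation}\label{eq:stein}
\Cov(a,x)=\frac{1/4-\eta^2}{n},\qquad
|\Cov(a,x^2)|=\rho(1-\rho)\frac{2m|\eta-\delta|}{n^2}\le\frac{|\eta-\delta|}{2n}.
\end{equation}
Since $a=\frac12+y+\frac23v$ and $x=y-\frac13v$, we have $\Cov(a,x)=\Var(y)+\frac13\Cov(y,v)-\frac29\Var(v)$. Hence
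\begin{equation}\label{eq:y2}
\E y^2-\frac1{4n}\ge(\E y)^2-\frac{\eta^2}n-\frac13\Cov(y,v).
\end{equation}
To bound the last term, write $\Cov(y,v)=\Cov(y,\zeta)-4\delta\,\Cov(y,y^2)$ and
\[
\Cov(y,y^2)=\Cov(a,x^2)-\tfrac23\Cov(v,x^2)+\tfrac13\Cov\big(y,v(x+y)\big).
\]
The variable $x^2\in[0,\frac14]$ has standard deviation at most $\frac18$, and $|x+y|\le1$. By Cauchy--Schwarz, \eqref{eq:apriori} and \eqref{eq:stein},
\[
|\Cov(y,y^2)|\le\frac{|\eta-\delta|}{2n}+\frac{\delta}{12\sqrt n}+\frac{\delta}{6\sqrt n},
\]
and thus
\begin{equation}\label{eq:cov}
|\Cov(y,v)|\le\frac{\|\zeta\|_2}{2\sqrt n}+\frac{2\delta|\eta-\delta|}n+\frac{\delta^2}{\sqrt n}.
\end{equation}

\paragraph{Step 3: the contradiction.} Insert \eqref{eq:y2} and \eqref{eq:cov} into \eqref{eq:excess}, use $2\|\zeta\|_2^2-\frac{4\delta^2}{3\sqrt n}\|\zeta\|_2\ge-\frac{2\delta^4}{9n}$, and divide by $8\delta^2$. This gives
\[
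0>(\E y)^2-\frac{\eta^2+\frac23\delta|\eta-\delta|}{n}+\delta^2\Big(\frac1{18c_n^4}-\frac1{3\sqrt n}-\frac1{36n}\Big).
\]
As $\frac34\delta\le d\le\delta$, we have $|\eta|\le|\E y|+\frac23\delta$ and $|\eta-\delta|\le|\E y|+\frac12\delta$. Therefore $\eta^2\le2(\E y)^2+\frac89\delta^2$ and $\frac23\delta|\eta-\delta|\le(\E y)^2+\frac49\delta^2$. We conclude that
\[
0>\Big(1-\frac3n\Big)(\E y)^2+\delta^2\Big(\frac1{18c_n^4}-\frac1{3\sqrt n}-\frac{49}{36n}\Big).
\]
The last bracket increases with $n$, and at $n=100$ it exceeds $0.053-0.034-0.014>0$. This contradiction proves \eqref{eq:goal}.

\paragraph{Optimality.} Let $\cP$ be uniform on $\{-1,1\}$ and $\ell(w,z)=(1-wz)/2$. For $0<\varepsilon<1/m$, output $w\in\{-1,1\}$ with probability $\frac12(1+\varepsilon w\sum_{i\ne U}Z_i)$. Then $\gen(\A)=\varepsilon/2$. Let $\bar z$ be the average of $z^n$. Given $z^n$ and $u$, the probability that $W=1$ differs from its average over $u$ by $\varepsilon(\bar z-z_u)/2$. Since $\kl qp=(2+o(1))(q-p)^2$ as $p,q\to\frac12$, letting $\varepsilon\to0$ gives
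\[
\cI=(1+o(1))\frac{\varepsilon^2}2\,\E[1-\bar Z^2]=(1+o(1))\frac{\varepsilon^2}{2c_n}.
\]
The ratio of the two sides of \eqref{eq:constant} therefore tends to $1$. \qed

\subsection{Proof of Theorem \ref{thm:laplace}}

We prove \eqref{eq:laplace} with $\cI_0$ in place of $\cI$, using the variables of Lemma~\ref{lem:reduce}. By the definition of $a$,
\[
\E\,\kl aR=\E\Big[B\ln\frac nK+(1-B)\ln\frac n{n-K}\Big]-H(B\mid\cL,K).
\]
When $B=1$ we have $K=T+1$, and when $B=0$ we have $K=T$. Since $\E[B\mid\cL,T]=\cL$, the expectation on the right equals
\[
\E\Big[\cL\ln\frac n{T+1}+(1-\cL)\ln\frac n{n-T}\Big].
\]
Furthermore, $H(B\mid\cL,K)\le H(B\mid\cL)=-\E[\cL\ln\cL+(1-\cL)\ln(1-\cL)]$. The denominators $T+1$ and $n-T$ sum to $n+1$, so
\[
\cI_0\ge\E\,\kl aR\ge\E\,\kl{\cL}{\frac{T+1}{n+1}}-\ln\frac{n+1}n.
\]
Binary relative entropy is convex in its second argument, and $\E[T\mid W,S]=m\hL$. Jensen's inequality given $(W,S)$ now yields \eqref{eq:laplace}. \qed

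\subsection{Proof of Theorem \ref{thm:moments}}

Let $\bar\ell=\frac1n\sum_i\ell_i$, $\xi=\ell_U-\cL$ and $G=\cL-\bar\ell$. Then
\[
G=\frac{\Delta}{c_n}-\frac\xi n,\qquad \ell_U-\bar\ell=G+\xi.
\]
Given $(W,S)$, the variable $\xi$ has mean zero and lies in $[-\cL,1-\cL]$. The variable $G$ is a function of $O=(\ell_1,\dots,\ell_n,\cL)$. By Lemma~\ref{lem:dv}(b), every bounded $\Phi:[-1,1]\to\mathbb R$ satisfies
\begin{equation}\label{eq:test}
\E\big[\Phi(G)(G+\xi)-\Phi(G)^2/8\big]\le\cI_0.
\end{equation}

\paragraph{The second moment.} We have $\E[G\xi]=-V/n$ and $\E G^2=\E\Delta^2/c_n^2+V/n^2$. Hence
\[
\Gamma:=\E[G(G+\xi)]=\E G^2-\frac Vn=\frac{\E\Delta^2-V/m}{c_n^2}.
\]
If $\Gamma\le0$, then \eqref{eq:second} holds. Otherwise take $\Phi(x)=4\Gamma x/\E G^2$ in \eqref{eq:test}. This gives $\Gamma^2\le\frac{\cI_0}2(\Gamma+V/n)$, so $\Gamma\le\cI_0/2+\sqrt{\cI_0V/(2n)}$. Since $c_n/\sqrt n\le2/\sqrt m$,
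\[
\E\Delta^2\le\frac Vm+\frac{c_n^2\cI_0}2+c_n^2\sqrt{\frac{\cI_0V}{2n}}\le\Big(c_n\sqrt{\cI_0/2}+\sqrt{V/m}\Big)^2.
\]

\paragraph{The tail.} Let $\beta=n\ln(1+s)\ge ns\ln2$ and $\varphi(x)=4s\min\{1,e^{\beta(x-s)}\}$. Define
\[
M_\pm=\E\big[\pm\varphi(\pm G)(G+\xi)-\varphi(\pm G)^2/8\ \big|\ W,S\big].
\]
Take $\Phi(x)=\varphi(x)-\varphi(-x)$. Since $\Phi(x)^2\le\varphi(x)^2+\varphi(-x)^2$, inequality \eqref{eq:test} gives $\E M_++\E M_-\le\cI_0$.

Fix $(W,S)$. Then $G\in[x_0,x_0+1/n]$, where $x_0=\Delta/c_n-(1-\cL)/n$. If $\Delta\ge c_ns+1/m$, then $x_0\ge s$ and $\varphi(G)=4s$. In this case
\[
M_+=4s\Delta/c_n-2s^2\ge2s^2.
\]
For general $\Delta$, we use that a variable confined to an interval of length $b$ has standard deviation at most $b/2$. By Cauchy--Schwarz and the inequality $\varphi(x+1/n)\le(1+s)\varphi(x)$,
\[
\E[\varphi(G)\xi\mid W,S]\ge-\frac{\varphi(x_0+1/n)-\varphi(x_0)}4\ge-\frac s4\varphi(x_0)\ge-\frac s4\E[\varphi(G)\mid W,S].
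\]
Also $\varphi^2/8\le s\varphi/2$. Therefore
\[
M_+\ge\inf_x\varphi(x)\Big(x-\frac{3s}4\Big)=-4se^{-\beta s/4}\sup_{t\ge0}te^{-\beta t}=-\frac{4s}{e\beta}e^{-\beta s/4}\ge-\frac3ne^{-ns^2/6}.
\]
Replacing $\ell$ by $1-\ell$ changes the signs of $G$, $\xi$ and $\Delta$, so the same two estimates hold for $M_-$ with $-\Delta$ in place of $\Delta$. Adding them gives
\[
\cI_0\ge2s^2\,\Prob\Big(|\Delta|\ge c_ns+\frac1m\Big)-\frac6ne^{-ns^2/6},
\]
which is \eqref{eq:tail}. For \eqref{eq:whp}, let $s$ be the maximum that appears there. If $s>1$ there is nothing to prove. Otherwise $ns^2\ge6\ln2>3$, and the right-hand side of \eqref{eq:tail} is at most $\delta+\delta'$. \qed

\subsection{Proof of Theorem \ref{thm:func}}

We have $\E\Delta=c_n\E[\ell_U-\bar\ell]$. The first inequality follows from Lemma~\ref{lem:dv}(a), applied conditionally on $Z^n$ with $O$ the vector of predictions and $y_u=\ell_u$.

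For the second, draw bits $B_i\sim\Ber(\ell_i)$ as in Section~\ref{sec:pfconst}, and let $K$ be their sum. Put $p=\E\hL$ and $q=\E\cL$, so that $\E B_U=q$ and $\E K=mp+q$. Data processing and \eqref{eq:dv} with $t_u=\lambda B_u$ give
\[
\cI_f\ge I(B^n;U)\ge\lambda q-\E\ln\Big(1+(e^\lambda-1)\frac Kn\Big).
\]
The function $k\mapsto\ln(1+(e^\lambda-1)k/n)$ is concave, and so is its piecewise linear interpolation between integers. Jensen's inequality for the interpolation shows that the last expectation does not decrease when $K$ is replaced by $K^*$. Taking the supremum over $\lambda$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:wtight} and Corollary \ref{cor:exact}}

The remaining constructions rest on one computation.

\begin{lemma}\label{lem:plant}
Let $(\rho,T,B)$ be independent of $U$, with $T\in\{0,\dots,m\}$ and $B\in\{0,1\}$, and put $K=T+B$. Form $B^n\in\{0,1\}^n$ by setting $B_U=B$ and placing $T$ ones uniformly at random in the other positions. Then $I(\rho,B^n;U)=\E\,\kl{\E[B\mid\rho,K]}{K/n}$.
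\end{lemma}

\begin{proof}
If $b\in\{0,1\}^n$ has $k$ ones, then
\[
\Prob(B^n=b\mid\rho,U=u)=\Prob(K=k,B=b_u\mid\rho)\Big/\binom m{k-b_u}.
\]
Let $a=\E[B\mid\rho,K=k]$. We have $\binom m{k-1}=\frac kn\binom nk$ and $\binom mk=\frac{n-k}n\binom nk$. Hence the law of $U$ given $(\rho,b)$ assigns $a/k$ to each position of a one and $(1-a)/(n-k)$ to each position of a zero. Its divergence from the uniform law is $\kl a{k/n}$.
\end{proof}

For a $\{0,1\}$-valued loss, $T=m\hL$ in Lemma~\ref{lem:reduce}, which gives $\cI\ge J_n(\mu)$.

For the converse, let $\cP$ be uniform on $[N]$. The weights are pairs $w=(\rho,g)$ with $g\in\{0,1\}^N$, and $\ell(w,z)=g(z)$. The algorithm draws $(\rho,T)\sim\mu$ and fills $g$ with independent $\Ber(\rho)$ bits. If the training points are distinct, it then overwrites $g$ on them with a uniformly random pattern containing $T$ ones.

Suppose that the entries of $z^n$ are distinct. Given $\rho$, the values of $g$ outside $z^n$ are independent of $U$ and of the values on $z^n$, jointly. The values on $z^n$ are as in Lemma~\ref{lem:plant}, with $B\sim\Ber(\rho)$ given $(\rho,T)$. Thus $\loo(\A,z^n)=J_n(\mu)$. Repeated entries have probability at most $n^2/N$, so
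\begin{equation}\label{eq:approx}
|\cI-J_n(\mu)|\le\frac{n^2\ln n}N,\qquad \Prob(m\hL\ne T)\le\frac{n^2}N,\qquad \E|\cL-\rho|\le\frac1{2\sqrt N}+\frac mN.
\end{equation}
Letting $N\to\infty$ proves Theorem~\ref{thm:wtight}.

In the corollary, the pair $\big(\cL,\frac{m\hL+1}{m+2}\big)$ also converges in distribution to $\nu$. Binary relative entropy is nonnegative and lower semicontinuous, so the lower bound follows from Theorem~\ref{thm:laplace} and the portmanteau theorem.

To attain it, draw $(\rho,p)\sim\nu$ and then $T\sim\mathrm{Binomial}(m,p)$, and let $\mu_n$ be the law of $(\rho,T)$. Given $(\rho,p,U)$, the coordinates of $B^n$ are independent, with $B_U\sim\Ber(\rho)$ and all others $\Ber(p)$. Hence
\[
J_n(\mu_n)\le I(B^n;U\mid\rho,p)\le\E\,\mathrm{KL}\big(P_{B^n\mid\rho,p,U}\,\big\|\,\Ber(p)^{\otimes n}\big)=\E\,\kl\rho p.
\]
Use the construction above with $N=n^3$. By \eqref{eq:approx} and the law of large numbers, $(\cL,\hL)\to\nu$ in distribution and $\limsup\cI\le\E\,\kl\rho p$. \qed

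\subsection{Proof of Theorem \ref{thm:ftight}}

Let $X$ be uniform on $[0,1]$ and $Y=0$, so that a prediction in $\{0,1\}$ equals its own loss. Fix any law of $(K,B)$ with $B\in\{0,1\}$ and $T=K-B\in\{0,\dots,m\}$. The learner draws $(K,B)$ from this law. It predicts $1$ on $T$ uniformly chosen training inputs, $0$ on the other training inputs, and $B$ everywhere else. The inputs are almost surely distinct, so Lemma~\ref{lem:plant} with constant $\rho$ gives
\begin{equation}\label{eq:flearner}
\cL=B,\quad \hL=\frac{K-B}m,\quad \Delta=c_n\Big(B-\frac Kn\Big),\quad \floo(h,Z^n)=\E\,\kl{\E[B\mid K]}{K/n}
\end{equation}
almost surely. It remains to choose the law of $(K,B)$.

\paragraph{Part (a).} Let $C\subset\mathbb R^2$ be the convex hull of the points $\big(a-k/n,\kl a{k/n}\big)$ with $1\le k\le m$ and $a\in[0,1]$. It is compact and contains the origin. Maximizing over $a$ shows that $\Lambda_n(\lambda)=\max_{(d,y)\in C}(\lambda d-y)$. With $\theta=1/\lambda$, the minimax theorem gives
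\[
\frac{\omega_n(x)}{c_n}=\inf_{\theta>0}\max_{(d,y)\in C}\{d+\theta(x-y)\}=\max\{d:(d,y)\in C,\ y\le x\}.
\]
Write a maximizer $(d,y)$ as a finite mixture of the points indexed by $(k,a)$. Draw $(k,a)$ from this mixture, set $K=k$, and draw $B\sim\Ber(a)$. By \eqref{eq:flearner} and convexity of relative entropy, $\gen(h)=c_nd=\omega_n(x)$ and $\floo(h,Z^n)\le y\le x$.

\paragraph{Part (b).} Take $K=K^*$ and $\Prob(B=1\mid K)=a_K(\lambda)$, where \eqref{eq:tilt} is used for all $0\le k\le n$ and extended by limits to $\lambda=\pm\infty$. As $\lambda$ runs over $[-\infty,\infty]$, the mean $\E B$ moves continuously from
\[
\Prob(K^*=n)=\max\{0,q-m(1-p)\}\le q\qquad\text{to}\qquad\Prob(K^*\ge1)=\min\{1,mp+q\}\ge q.
\]
Choose $\lambda$ with $\E B=q$. Then $\E\cL=q$ and $\E\hL=p$. If $\lambda$ is finite, \eqref{eq:flearner} gives
\[
\cI_f=\lambda q-\E\ln\big(1+(e^\lambda-1)K^*/n\big).
\]
If $\lambda=+\infty$, then $q=\Prob(K^*\ge1)$ and $\cI_f=\E[\mathbf 1\{K^*\ge1\}\ln(n/K^*)]$. If $\lambda=-\infty$, then $q=\Prob(K^*=n)$ and $\cI_f=\E[\mathbf 1\{K^*<n\}\ln(n/(n-K^*))]$. In these two cases $\cI_f$ is the corresponding limit of the displayed expression. Thus $\cI_f\le\Psi_n(p,q)$ in every case, and Theorem~\ref{thm:func} gives equality.

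\paragraph{Part (c).} Take $K=n/2$ and $B\sim\Ber(1/2)$ in \eqref{eq:flearner}. \qed

\begin{thebibliography}{99}
\small
\bibitem{bassily} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer and J.~Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
\bibitem{berend} D.~Berend, P.~Harremo\"es and A.~Kontorovich. Minimum KL-divergence on complements of $L_1$ balls. arXiv:1206.6544.
\bibitem{bresler} G.~Bresler and D.~Nagaraj. Stein's method for stationary distributions of Markov chains and application to Ising models. \emph{Ann.\ Appl.\ Probab.}, 2019.
\bibitem{chatterjee} S.~Chatterjee. Stein's method for concentration inequalities. \emph{Probab.\ Theory Related Fields}, 2007.
\bibitem{dong} Y.~Dong et al. Exactly tight information-theoretic generalization bounds via binary Jensen--Shannon divergence. \emph{ICML}, 2025.
\bibitem{fedotov} A.~Fedotov, P.~Harremo\"es and F.~Tops{\o}e. Refinements of Pinsker's inequality. \emph{IEEE Trans.\ Inform.\ Theory}, 49(6):1491--1498, 2003.
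\bibitem{feldman} V.~Feldman and T.~Steinke. Calibrating noise to variance in adaptive data analysis. \emph{COLT}, 2018. arXiv:1712.07196.
\bibitem{guillin} A.~Guillin, C.~L\'eonard, L.~Wu and N.~Yao. Transportation-information inequalities for Markov processes. \emph{Probab.\ Theory Related Fields}, 2009.
\bibitem{haghifam} M.~Haghifam, S.~Moran, D.~M.~Roy and G.~K.~Dziugaite. Understanding generalization via leave-one-out conditional mutual information. \emph{ISIT}, 2022. arXiv:2206.14800.
\bibitem{fcmi} H.~Harutyunyan, M.~Raginsky, G.~Ver Steeg and A.~Galstyan. Information-theoretic generalization bounds for black-box learning algorithms. \emph{NeurIPS}, 2021. arXiv:2110.01584.
\bibitem{limits} H.~Harutyunyan, G.~Ver Steeg and A.~Galstyan. Formal limitations of sample-wise information-theoretic generalization bounds. arXiv:2205.06915, 2022.
\bibitem{hellstrom} F.~Hellstr\"om and G.~Durisi. A new family of generalization bounds using samplewise evaluated CMI. \emph{NeurIPS}, 2022. arXiv:2210.06422.
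\bibitem{lu} Y.~Lu, M.~Frey, M.~Kuijper and J.~Zhu. On unified and sharpened CMI bounds for generalization errors. arXiv:2605.21056, 2026.
\bibitem{mourtada} J.~Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. \emph{Math.\ Stat.\ Learn.}, 9:69--144, 2026.
\bibitem{rammal} M.~R.~Rammal, A.~Achille, A.~Golatkar, S.~Diggavi and S.~Soatto. On leave-one-out conditional mutual information for generalization. arXiv:2207.00581, 2022.
\bibitem{reinert} G.~Reinert and N.~Ross. Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. \emph{Ann.\ Appl.\ Probab.}, 2019.
\bibitem{russo} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem{seeger} M.~Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. \emph{J.\ Mach.\ Learn.\ Res.}, 2002.
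\bibitem{steinke} T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual information. \emph{COLT}, 2020. arXiv:2001.09122.
\bibitem{xu} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.
\end{thebibliography}

\end{document}
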